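\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\kS}{\mathcal S}
\newcommand{\kC}{\mathcal C}

\title{Phase diagram and critical points of the attractive cubic Ising model in every dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider Ising models on $\Z^d$, $d\ge2$, with finite range two body and three body interactions and an external field. The interaction is translation invariant, attractive (FKG), and has positive nearest neighbor couplings. We assume neither spin flip symmetry nor smallness of the three body term. Our first result is a sharpness theorem: whenever the derivative of the magnetization in the field is finite and equals the sum of the truncated two point function, the model mixes exponentially fast and its pressure is analytic. We deduce that the model has a critical point. Along a path approaching this point from the analytic high temperature region, the truncated two point function, summed against any weight tending to infinity, diverges. Finally, we show that a coexistence line can end only at points near which the moments of order $p>d-2$ of this function are unbounded. These results cover three dimensional lattice gases without particle--hole symmetry.
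\end{abstract}

\section{Introduction}

The phase diagram of a simple fluid contains a line of liquid--gas coexistence that ends at a critical point. For the ferromagnetic Ising model this picture is a theorem. The Lee--Yang theorem confines transitions to zero field, and correlation inequalities show that the susceptibility diverges at the end of the line \cite{LY52,S80,ABF87}. These arguments depend on spin flip symmetry, which a fluid does not have. The simplest way to break it is to add a three body interaction.

In mean field theory the resulting cubic model is well understood. After the zero field study of Contucci, Mingione and Osabutey \cite{CMO24}, Can and Dang \cite{CD26} classified all of its parameters. They found a coexistence surface, a critical curve bounding it, and a single nondegenerate phase everywhere else. They also note that the usual correlation inequalities give no general theory once the complete graph is abandoned.

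On a lattice, first order transitions without symmetry are available at low temperature through Pirogov--Sinai theory \cite{PS75}. For long range forces they are available through the method of Lebowitz, Mazel and Presutti \cite{LMP99}. Neither approach reaches the end of the coexistence line. Critical points with three body forces have been found in special models that transform exactly into a symmetric Ising model \cite{WW89,B08}, and they have been observed numerically \cite{YL09}. The recent planar universality theorem \cite{OAI26} concerns small perturbations that are even in the spins. We know of no earlier proof that a three dimensional cubic model has a critical point, apart from such exact transformations. We give one for every attractive cubic interaction of finite range with positive nearest neighbor couplings.

\paragraph{The model and free energy.}
Let $d\ge2$. Let $J(xy)$ and $K(xyz)$ be real, translation invariant couplings on unordered pairs and triples of distinct sites of $\Z^d$. They vanish on sets of diameter greater than a fixed integer $r$. Throughout we assume
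\begin{equation}\label{attractive}
J(xy)\ge\sum_z|K(xyz)|\quad\text{for all pairs},\qquad
J(xy)>0\quad\text{for nearest neighbors}.
\end{equation}
The first condition is equivalent to the FKG lattice condition. In the normalization of \cite{CD26} it becomes $J\ge2|K|$, a region containing the arc $0<t\le1/3$ of the mean field critical curve.

For $\beta>0$ and $h\in\mathbb R$, configurations $\sigma\in\{-1,+1\}^{\Z^d}$ receive the formal weight $e^{H(\sigma)}$, where
\begin{equation}\label{hamiltonian}
H(\sigma)=\beta\sum_{\{x,y,z\}}K(xyz)\sigma_x\sigma_y\sigma_z
+\beta\sum_{\{x,y\}}J(xy)\sigma_x\sigma_y+h\sum_x\sigma_x .
\end{equation}
Write $\mu^\xi_{\Lambda,h}$ for the Gibbs measure in a finite set $\Lambda$ with boundary condition $\xi$, and $\mu_h^\pm$ for the infinite volume limits with constant boundary conditions. We often omit $\beta$ and $h$ from the notation. The pressure is the limit of $|\Lambda|^{-1}\log Z_\Lambda$ along cubes. Put
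\[
m^\pm=\mu^\pm(\sigma_0),\qquad
G^\pm(x)=\Cov_{\mu^\pm}(\sigma_0,\sigma_x)\ge0,\qquad
\chi=\sum_xG^+(x)\in(0,\infty].
\]
We drop the superscripts when the Gibbs measure is unique. The \emph{coexistence set} is $\kS=\{(\beta,h):m^+>m^-\}$.

With $\Lambda_n=[-n,n]^d\cap\Z^d$, call $(\beta,h)$ \emph{regular} if there are $c,C>0$ such that
\begin{equation}\label{regular}
\mu^+_{\Lambda_n}(\sigma_0)-\mu^-_{\Lambda_n}(\sigma_0)\le Ce^{-cn}\qquad(n\ge1).
\end{equation}
Call it \emph{singular} otherwise. Regular points form an open set, on which the Gibbs measure is unique, $G$ decays exponentially and the pressure is analytic (Proposition~\ref{stability}).

\paragraph{Main result: sharpness and the critical point.}
The susceptibility can be measured through the fluctuations, as $\chi$, or through the response to the field, as
\[
D=\liminf_{\eps\downarrow0}\frac{m^+(h+\eps)-m^-(h-\eps)}{2\eps}.
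\]
In the mean field model, a unique maximizer is nondegenerate exactly when the response is finite. The next theorem is a lattice counterpart.

\begin{theorem}[Sharpness]\label{sharpness}
Assume \eqref{attractive}. At a regular point, $\partial_hm=\chi<\infty$. At a singular point there is $c_*>0$ such that
\begin{equation}\label{gap}
D\ge\chi+c_*,
\end{equation}
where both sides may be infinite. Hence a point is regular if and only if $D=\chi<\infty$.
\end{theorem}

Thus correlations cannot decay slowly while the fluctuation--response relation holds with a finite value. This forces the existence of a critical point. Define
\[
\beta_c=\inf\{\beta>0:(\beta,h)\text{ is singular for some }h\}.
\]

\begin{theorem}[Existence of a critical point]\label{critical}
Assume \eqref{attractive}. Then $0<\beta_c<\infty$, and $(\beta_c,h_c)$ is singular for some $h_c$. For every such $h_c$ there are $c_*>0$ and fields $h(\beta)\to h_c$, as $\beta\uparrow\beta_c$, such that
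\begin{equation}\label{tail}
\liminf_{\beta\uparrow\beta_c}\ \sum_{|x|>R}G_{\beta,h(\beta)}(x)\ge c_*
\qquad\text{for every }R.
\end{equation}
In particular, along this path of regular points:
\begin{enumerate}
\item[(a)] $\sum_xw(x)G(x)\to\infty$ for every $w\ge0$ with $w(x)\to\infty$ as $|x|\to\infty$;
\item[(b)] the correlation length $\xi_p=\big(\chi^{-1}\sum_x|x|^pG(x)\big)^{1/p}$ tends to infinity for every $p>0$.
\end{enumerate}
\end{theorem}

\paragraph{The phase diagram.}
Fix $p>d-2$; in dimension three one may take the usual second moment, $p=2$. The \emph{critical set} $\gamma$ consists of the points $(\beta,h)$ such that
\[
\sum_x(1+|x|)^p\big(G^+(x)+G^-(x)\big)
\]
is unbounded in every neighborhood of $(\beta,h)$. It is closed and contains $(\beta_c,h_c)$. The following classification parallels \cite[Theorem~1.1]{CD26}.

\begin{theorem}[Phase diagram]\label{diagram}
Assume \eqref{attractive}. The set of singular points is exactly $\kS\cup\gamma$. More precisely:
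\begin{enumerate}
\item[(a)] \emph{Coexistence.} Near each point of $\kS\setminus\gamma$, the jump $m^+-m^-$ is bounded below on $\kS$. Through this point passes a continuous graph $h=S(\beta)$, defined on an open interval and contained in $\kS$. Thus coexistence lines can end only on $\gamma$.
\item[(b)] \emph{Criticality.} The onset of coexistence,
\[
\beta_*=\inf\{\beta:(\beta,h)\in\kS\text{ for some }h\},
\]
satisfies $\beta_c\le\beta_*<\infty$. The closure of $\kS$ meets the line $\beta=\beta_*$, and all points of this intersection belong to $\gamma$.
\item[(c)] \emph{Regular single phase.} Every point outside $\kS\cup\gamma$ is regular.
\end{enumerate}
\end{theorem}

The description is less complete than in mean field theory. We do not prove that $\chi$ itself diverges: the weight in Theorem~\ref{critical}(a) may grow arbitrarily slowly, but it may not be constant. Nor do we prove that $\beta_c=\beta_*$, that the magnetization is continuous at these two temperatures, or that $\gamma$ is a single point.

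\paragraph{Fluctuation of the magnetization.}
Combining Theorem~\ref{sharpness} with Newman's central limit theorem for FKG fields \cite{N80} gives
\[
|\Lambda_n|^{-1/2}\sum_{x\in\Lambda_n}(\sigma_x-m)\ \Rightarrow\ N(0,\partial_hm)
\]
at every point outside $\kS\cup\gamma$. This includes all fields when $\beta<\beta_c$. At a singular point with a unique Gibbs measure and $\chi<\infty$, the limit is still Gaussian, but its variance is strictly smaller than the response $D$.

\paragraph{Proof strategy and organization.}
Section~\ref{sec:regular} proves Theorem~\ref{sharpness}. The missing symmetry is replaced by the exchange of two independent replicas, with fields $h+\eps$ and $h-\eps$. Their disagreements form clusters that can be exchanged independently. This device goes back to van den Berg \cite{vdB93} and to Chayes, Machta and Redner \cite{CMR98}; see also Sheffield's cluster swapping \cite{Sh05}. For an attractive cubic interaction the clusters can be chosen to depend monotonically on the replicas. The method of Duminil-Copin, Raoufi and Tassion \cite{DRT19} then applies in the parameter $\eps$.

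The new step is to compare the resulting mean field bound with the linear response. Finite clusters already contribute $\chi$ to $D$. At a singular point, an infinite cluster of density at least $c_*\eps$ must appear in addition.

Section~\ref{sec:phase} derives Theorems~\ref{critical} and~\ref{diagram}. Its additional ingredient is an inequality showing that, away from $\gamma$, the magnetization has no small jumps.

\paragraph{Notation.}
We use the supremum norm on $\Z^d$ and write $M_\Lambda=\sum_{x\in\Lambda}\sigma_x$. Positive constants $c,C$ may change from line to line. They may depend on the couplings and on $(\beta,h)$, but never on a volume.

\section{Regular points}\label{sec:regular}

\subsection{Monotonicity and a decomposition of the interaction}

We use the following standard consequences of \eqref{attractive}; see \cite{GHM01}.
\begin{itemize}
\item Finite volume measures satisfy the FKG lattice condition. They increase stochastically with the field and with the boundary condition.
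\item The measures $\mu^\pm$ are translation invariant and positively associated, and $\mu_h^-\le\mu_h^+\le\mu_{h'}^-$ for $h<h'$.
\item The Gibbs measure is unique exactly when $m^+=m^-$. For fixed $\beta$ this fails only at the countably many jumps of $m^+$.
\item If parameters converge to a point of uniqueness, then any corresponding Gibbs measures converge locally to the unique one.
\end{itemize}

The cubic form of the interaction enters through an elementary identity, known in pseudo-Boolean optimization \cite{BM85}.

\begin{lemma}\label{decomposition}
Up to an additive constant,
\begin{equation}\label{bonds}
H(\sigma)=\sum_\alpha a_\alpha\one\{\sigma\equiv s_\alpha\text{ on }S_\alpha\}+\tilde h\sum_x\sigma_x .
\end{equation}
Here $\alpha$ runs over a translation invariant family of \emph{bonds}, with $a_\alpha>0$, $s_\alpha\in\{-1,+1\}$, $|S_\alpha|\in\{2,3\}$ and $\operatorname{diam}S_\alpha\le r$. The weights $a_\alpha$ and the shift $\tilde h-h$ are proportional to $\beta$ and do not depend on $h$. Each nearest neighbor pair lies in some $S_\alpha$.
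\end{lemma}

\begin{proof}
For a triple $T$ with $K(T)\ne0$ and $s=\operatorname{sign}K(T)$, expanding $\prod_{x\in T}(1+s\sigma_x)$ gives
\[
K(T)\prod_{x\in T}\sigma_x
=|K(T)|\Big(8\cdot\one\{\sigma\equiv s\text{ on }T\}-1-s\sum_{x\in T}\sigma_x-\sum_{\{x,y\}\subset T}\sigma_x\sigma_y\Big).
\]
The remaining pair couplings are $J(xy)-\sum_z|K(xyz)|\ge0$. For these use $\sigma_x\sigma_y=4\cdot\one\{\sigma_x=\sigma_y=1\}-1-\sigma_x-\sigma_y$, and discard terms of weight zero. If $J(xy)>0$, then the pair $\{x,y\}$ or a triple containing it has positive weight.
\end{proof}

\subsection{Stability of regular points}

The next proposition follows the lines of Ott's proof of analyticity for the Ising model \cite{O20}. We include the argument because we need it for three body interactions.

\begin{proposition}\label{stability}
Every regular point has a neighborhood on which \eqref{regular} holds with uniform constants. On this neighborhood the Gibbs measure is unique, $G(x)\le Ce^{-c|x|}$, the pressure is real analytic in $(\beta,h)$, and $\partial_hm=\chi$.
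\end{proposition}

\begin{proof}
Let $\vartheta_0=(\beta,h)$ be regular. Let $q_\vartheta(\zeta)$ be the conditional probability of $\sigma_0=1$ given the configuration $\zeta$ on $\Lambda_r\setminus\{0\}$. It is holomorphic in $\vartheta$ near $\vartheta_0$.

Construct the heat bath dynamics from rate one Poisson clocks. Each ring carries an independent \emph{mark}, which is a map $g$ from configurations $\zeta$ to $\{-1,+1\}$. At a ring, the spin is replaced by the value of $g$ on its current surroundings. Any law of marks with $\Prob(g(\zeta)=1)=q_\vartheta(\zeta)$ for all $\zeta$ yields the dynamics at $\vartheta$.

At $\vartheta_0$, first use the increasing marks $g(\zeta)=\operatorname{sign}(q_{\vartheta_0}(\zeta)-U)$, with $U$ uniform on $[0,1]$. Martinelli and Olivieri \cite[Theorem~3.1]{MO94} proved that, for finite range translation invariant attractive systems, \eqref{regular} implies exponential convergence of the infinite volume dynamics, uniformly in the initial state. Hence the processes started from the two constant configurations disagree at a given site after time $T$ with probability at most $Ce^{-cT}$.

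Take a large integer $T$ and put $L=T^2$. Divide $\Z^d\times(-\infty,0]$ into cells $Q=(z+[0,L)^d)\times(t-T,t]$, and let $Q^*=(z+[-L,2L)^d)\times(t-2T,t]$. Call $Q$ \emph{good} if all trajectories obeying the update rule in $Q^*$ agree on $Q$, whatever their initial and boundary values. This event depends only on the marked rings in $Q^*$.

The cell is good if two conditions hold. First, the two extremal processes started at time $t-2T$ agree on $z+[-L,2L)^d$ at time $t-T$. Second, no time ordered chain of rings in $Q^*$, with steps of length at most $r$, carries information from outside this box to $z+[0,L)^d$. The first condition fails with probability at most $CL^de^{-cT}$. The second fails with probability at most $CL^d(CT)^k/k!$, where $k=\lfloor L/r\rfloor-1$. We may therefore fix $T$ so that a cell is bad with probability as small as we wish.

Now mix the law of the marks with a small multiple of the law under which the values $g(\zeta)$ are independent and have the same marginals. The resulting law $\pi$ has full support, and bad cells are still rare. Let $g_-\equiv-1$, and let $g_\zeta$ equal $+1$ only at $\zeta$. Set
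\[
\pi_\vartheta=\pi+\sum_\zeta\big(q_\vartheta(\zeta)-q_{\vartheta_0}(\zeta)\big)(\delta_{g_\zeta}-\delta_{g_-}).
\]
For real $\vartheta$ near $\vartheta_0$, this is a law of marks for the dynamics at $\vartheta$, and bad cells remain rare. The density $\rho_\vartheta=d\pi_\vartheta/d\pi$ is holomorphic and tends uniformly to $1$ as $\vartheta\to\vartheta_0$.

To evaluate a local function $f$ at time zero, examine the cells meeting its support at that time. Examining $Q$ means revealing the marked rings in $Q^*$. Whenever an examined cell is bad, also examine all adjacent cells, including diagonal ones. Bad cells form a finitely dependent percolation of small density. By the Peierls argument, the number of examined cells has an exponential tail, uniformly in real $\vartheta$ near $\vartheta_0$.

The trajectory on the examined good cells is determined by the revealed rings. On the examined bad cells it is then determined by performing the updates in chronological order. This produces a value $\hat f$. It agrees with the value of $f$ for the stationary dynamics in $\Lambda_n$, with any boundary condition, as long as the revealed region stays inside $\Lambda_n$. Consequently
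\begin{equation}\label{mixing}
\sup_\xi\big|\mu^\xi_{\Lambda_n,\vartheta}(f)-\E_\vartheta\hat f\big|\le C_fe^{-cn}.
\end{equation}
This proves uniform regularity and uniqueness.

Changing the law of the revealed marks gives $\E_\vartheta\hat f=\E_{\vartheta_0}[\hat f\prod\rho_\vartheta(g)]$, with the product over those marks. Their number has an exponential moment. Indeed, the number of rings revealed by the first $k$ examinations is dominated by a Poisson variable of mean $Ck$, and one can sum over $k$ using the Cauchy--Schwarz inequality. Thus $\E_\vartheta\hat f$ extends holomorphically near $\vartheta_0$. The partial derivatives of the pressure are expectations of local functions, so the pressure is analytic.

Finally, condition on the spins outside $\Lambda_{|x|-1}$ and apply \eqref{mixing}. This gives $\Cov_{\mu^+_{\Lambda_n}}(\sigma_0,\sigma_x)\le Ce^{-c|x|}$, uniformly in $n$ and $\vartheta$. By dominated convergence, the identity $\partial_h\mu^+_{\Lambda_n}(\sigma_0)=\Cov_{\mu^+_{\Lambda_n}}(\sigma_0,M_{\Lambda_n})$ passes to the limit.
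\end{proof}

\subsection{Clusters of two replicas}

Fix $(\beta,h)$ and let $\eps\in[0,1]$. Under $\Prob_{\Lambda,\eps}$, take independent
\[
\sigma\sim\mu^+_{\Lambda,h+\eps},\qquad
\sigma'\sim\mu^-_{\Lambda,h-\eps},\qquad
\eta_\alpha\sim\operatorname{Bernoulli}(1-e^{-a_\alpha}).
\]
Define $\Prob_\eps$ in the same way from $\mu^+_{h+\eps}$ and $\mu^-_{h-\eps}$. Put $\tau=(\sigma-\sigma')/2$, and call $x$ a \emph{disagreement} if $\tau_x\ne0$.

A bond $\alpha$ is \emph{open} if $\eta_\alpha=1$, the set $S_\alpha$ contains a disagreement, and one of the replicas equals $s_\alpha$ throughout $S_\alpha$. An open bond joins all disagreements in $S_\alpha$. These sites share the same value of $\tau$, so every cluster has a sign. Let $\kC$ be the cluster of the origin, with $\kC=\varnothing$ if $\tau_0=0$.

\begin{lemma}\label{clusters}
The clusters have the following properties.
\begin{enumerate}
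\item[(i)] Under $\Prob_{\Lambda,\eps}$, condition on $\sigma+\sigma'$ and on the set of open bonds. Clusters meeting $\Lambda^c$ are positive. The other clusters have independent signs, and the sign of a cluster of size $k$ has mean $\tanh(2\eps k)$.
\item[(ii)] The event that two sites lie in the same positive cluster is increasing in $(\sigma,-\sigma',\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\sigma+\sigma'$, and with it the set of disagreements. By \eqref{bonds}, a bond containing no disagreement contributes a constant to the joint weight of the replicas.

Any other bond contributes $1+(e^{a_\alpha}-1)I_\alpha$, where $I_\alpha$ indicates that one replica equals $s_\alpha$ throughout $S_\alpha$. Equivalently, $I_\alpha=1$ if the common spins in $S_\alpha$ equal $s_\alpha$ and $\tau$ is constant on the disagreements in $S_\alpha$. The two summands are the weights of the closed and open states of the bond.

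Given the open bonds, the only constraints on $\tau$ are therefore that it is constant on clusters and equals $1$ outside $\Lambda$. The fields contribute a constant times $\exp(2\eps\sum_{x\in\Lambda}\tau_x)$. This proves (i).

A bond $\alpha$ joins $x,y\in S_\alpha$ with positive sign exactly when
\[
\eta_\alpha=1,\qquad\sigma_x=\sigma_y=1,\qquad\sigma'_x=\sigma'_y=-1,
\]
and, in addition, $\sigma\equiv1$ on $S_\alpha$ if $s_\alpha=1$, or $\sigma'\equiv-1$ on $S_\alpha$ if $s_\alpha=-1$. All these conditions are increasing in $(\sigma,-\sigma',\eta)$.
\end{proof}

Write $B_n=\Lambda_{rn}$. Let $A_n$ be the event that $\kC$ is positive and is not contained in $B_n$. It depends only on spins and bonds inside $B_{n+1}$. Define
\[
\theta_n(\eps)=\Prob_{B_{2n+2},\eps}(A_n),\qquad
\theta(\eps)=\Prob_\eps(\kC\text{ is positive and infinite}).
\]
Both functions increase with $\eps$. Monotonicity in the boundary condition gives $\Prob_\eps(A_n)\le\theta_n(\eps)\le\Prob_{B_{2n+2},\eps}(A_k)$ for $k\le n$. Hence $\theta_n\to\theta$.

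\begin{lemma}\label{response}
For $\eps\in(0,1]$ and $k\ge1$,
\begin{equation}\label{responseineq}
\frac{m^+(h+\eps)-m^-(h-\eps)}2\ge
\E_\eps\big[\tanh(2\eps|\kC|);\,|\kC|\le k\big]+\theta(\eps).
\end{equation}
If the Gibbs measure at $(\beta,h)$ is unique, then $\chi=2\E_0|\kC|$ and
\begin{equation}\label{excess}
D\ge\chi+\liminf_{\eps\downarrow0}\frac{\theta(\eps)}\eps .
\end{equation}
\end{lemma}

\begin{proof}
Take $\Lambda=B_{2n+2}$ with $n>k$. On $A_n$ we have $|\kC|>n$. Lemma~\ref{clusters}(i) therefore gives
\[
\E_{\Lambda,\eps}\tau_0\ge\E_{\Lambda,\eps}\tanh(2\eps|\kC|)
\ge\E_{\Lambda,\eps}\big[\tanh(2\eps|\kC|);\,|\kC|\le k\big]+\tanh(2\eps n)\theta_n(\eps).
\]
The event $\{|\kC|=j\}$ is local. Letting $n\to\infty$ proves \eqref{responseineq}.

Suppose the Gibbs measure is unique. The left side of \eqref{responseineq} then tends to zero with $\eps$, so $\theta(0)=0$. The replicas are exchangeable under $\Prob_0$, so negative clusters are finite as well.

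By Lemma~\ref{clusters}(i) and passage to infinite volume,
\[
\E_0[\tau_0\tau_x;\,|\kC|\le k]=\Prob_0(x\in\kC,\,|\kC|\le k).
\]
Letting $k\to\infty$ yields $G(x)=2\E_0[\tau_0\tau_x]=2\Prob_0(x\in\kC)$. Thus $\chi=2\E_0|\kC|$.

Divide \eqref{responseineq} by $\eps$. Since $\Prob_\eps\to\Prob_0$ locally, the first term on the right tends to $2\E_0[|\kC|;\,|\kC|\le k]$. Now let $k\to\infty$ to obtain \eqref{excess}.
\end{proof}

\subsection{A differential inequality and completion of the proof}

We use two results from \cite{DRT19}.

The first is their Theorem~1.1. Consider a strictly positive measure on finitely many binary variables that satisfies the FKG lattice condition. Let $A$ be an increasing event, determined by an algorithm that queries the variables one at a time. If $\delta_v$ is the probability that $v$ is queried, then
\begin{equation}\label{osss}
\Prob(A)(1-\Prob(A))\le C\sum_v\delta_v\Cov(\one_A,v),
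\end{equation}
with an absolute constant $C$.

The second is their Lemma~3.1. Let $f_n$ be uniformly bounded, nonnegative, increasing and differentiable on $[0,1]$. Suppose that they converge pointwise to $f$ and satisfy $f_n'\ge nf_n/\sum_{i<n}f_i$. Then there is $\eps_1\in[0,1]$ such that $f_n(\eps)$ decays exponentially for $\eps<\eps_1$, while $f(\eps)\ge\eps-\eps_1$ for $\eps>\eps_1$.

\begin{proposition}\label{differential}
There is $c_*=c_*(\beta,h)>0$ such that, for all $n\ge1$ and $\eps\in[0,1]$,
\[
\theta_n'(\eps)\ge c_*\,\frac{n}{\sum_{i=0}^{n-1}\theta_i(\eps)}\,\theta_n(\eps).
\]
\end{proposition}

\begin{proof}
Write $\Prob=\Prob_{B_{2n+2},\eps}$ and $A=A_n$. We apply \eqref{osss} to the variables $\sigma_x$ and $-\sigma'_x$ for $x\in B_{2n+2}$, together with the $\eta_\alpha$ of bonds inside this box. Their joint law satisfies the lattice condition, and $A$ is increasing by Lemma~\ref{clusters}(ii).

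The conditional probabilities of single spins are bounded away from $0$ and $1$, uniformly in $n$ and $\eps$. In particular $1-\theta_n\ge c$ and $\theta_0\ge c$. Differentiation gives
\begin{equation}\label{russo}
\theta_n'=\sum_x\big(\Cov(\one_A,\sigma_x)+\Cov(\one_A,-\sigma'_x)\big),
\end{equation}
and all terms are nonnegative.

We first bound the covariances with $\eta_\alpha$. Setting $\sigma=-1$ on $S_\alpha$ destroys every positive connection made by $\alpha$ and creates no new one. Conditioning on $F=\{\sigma\equiv-1\text{ on }S_\alpha\}$ also lowers the other spins of $\sigma$ stochastically. Hence $\Prob(A\mid F)\le\Prob(A\mid\eta_\alpha=0)$, and
\[
\Cov(\one_A,\eta_\alpha)\le\Prob(A)-\Prob(A\mid F)
=\frac{\Cov(\one_A,-\one_F)}{\Prob(F)}
\le C\sum_{x\in S_\alpha}\Cov(\one_A,\sigma_x).
\]
The last step is the FKG inequality for the increasing function $\one_F+\frac12\sum_{x\in S_\alpha}\sigma_x$. Together with \eqref{russo}, this shows that
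\begin{equation}\label{allcov}
\sum_v\Cov(\one_A,v)\le C\theta_n' .
\end{equation}

Next put $\Sigma_0=\{0\}$ and $\Sigma_k=B_k\setminus B_{k-1}$. For $1\le k\le n$, explore the positive clusters from $\Sigma_k$ as follows. Whenever $x\in B_n$ belongs to $\Sigma_k$, or has been found to be positively connected to it, query both replicas within distance $r$ of $x$ and all $\eta_\alpha$ with $x\in S_\alpha$. A path from $0$ to $B_n^c$ with steps of length at most $r$ visits $\Sigma_k$ before leaving $B_n$. This algorithm therefore determines $A$.

Suppose $x\in\Sigma_j$ with $j\le n$ and $|j-k|\ge2$. If $x$ is positively connected to $\Sigma_k$, then the translate of $A_i$ to $x$ occurs for $i=\lfloor(|j-k|-1)/2\rfloor$. Since $x+B_{2i+2}\subset B_{2n+2}$, monotonicity in the boundary condition bounds the probability of this event by $\theta_i$.

Each variable can be queried from only boundedly many sites $x$. Its query probabilities for the $n$ algorithms thus satisfy
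\[
\sum_{k=1}^n\delta_v^{(k)}\le C\Big(1+\sum_{i<n}\theta_i\Big)\le C'\sum_{i<n}\theta_i .
\]
Average \eqref{osss} over $k$ and use \eqref{allcov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharpness}]
Regular points are covered by Proposition~\ref{stability}. At a coexistence point $D=\infty$, so \eqref{gap} holds. It remains to treat a singular point with a unique Gibbs measure.

Apply the second quoted result to $f_n=\theta_n/c_*$. If $\eps_1>0$, then $\theta_n(0)$ decays exponentially. For $\Lambda=B_{2n+2}$, Lemma~\ref{clusters}(i) gives
\[
\mu^+_\Lambda(\sigma_0)-\mu^-_\Lambda(\sigma_0)
=2\Prob_{\Lambda,0}(\kC\not\subset\Lambda)\le2\theta_n(0).
\]
The left side decreases with $\Lambda$, so the point would be regular. Hence $\eps_1=0$, and $\theta(\eps)\ge c_*\eps$ for all $\eps\in(0,1]$. Inequality \eqref{gap} now follows from \eqref{excess}.
\end{proof}

\section{The phase diagram}\label{sec:phase}

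\subsection{High and low temperatures}

\begin{lemma}\label{extremes}
All points with sufficiently small $\beta$ are regular. For bounded $\beta$, all points with sufficiently large $|h|$ are regular. For every sufficiently large $\beta$, there is $h$ with $(\beta,h)\in\kS$.
\end{lemma}

\begin{proof}
The conditional mean of a spin is $\tanh(h+\beta u)$, where $u$ is a bounded function of finitely many other spins. The sum of Dobrushin's influence coefficients is therefore at most $C\beta\sup_{|t|\le C\beta}\cosh^{-2}(h+t)$, with $C$ depending only on the couplings. This is less than one in the first two regimes, which implies \eqref{regular}.

For the last assertion, choose the field at which the two constant configurations have equal energy per site. Up to a constant, \eqref{bonds} then reads
\[
H(\sigma)=\sum_\alpha a_\alpha\Big(\one\{\sigma\equiv s_\alpha\text{ on }S_\alpha\}
-\frac1{|S_\alpha|}\sum_{x\in S_\alpha}\one\{\sigma_x=s_\alpha\}\Big).
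\]
Each summand vanishes if $\sigma$ is constant on $S_\alpha$, and is at most $-a_\alpha/3$ otherwise. Every nearest neighbor pair lies in a bond. Thus the two constant configurations are the only periodic ground states, and they satisfy the Peierls condition. Varying the field removes their degeneracy.

Under these hypotheses, the Pirogov--Sinai theorem provides, for each large $\beta$, a field at which two distinct Gibbs measures exist; see \cite{PS75} and \cite[Chapter~7]{FV17}.
\end{proof}

\subsection{The critical point}

\begin{proof}[Proof of Theorem~\ref{critical}]
Lemma~\ref{extremes} gives $0<\beta_c<\infty$. It also shows that singular fields stay bounded when $\beta$ does. The singular set is closed by Proposition~\ref{stability}, so it contains a point $(\beta_c,h_c)$. Let $c_*$ be the constant of Theorem~\ref{sharpness} at this point.

We claim that, for all $R$ and all $\rho>0$,
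\begin{equation}\label{claim}
\liminf_{\beta\uparrow\beta_c}\ \sup_{|h-h_c|\le\rho}\ \sum_{|x|>R}G_{\beta,h}(x)\ge c_* .
\end{equation}
Suppose instead that the supremum is at most $c'<c_*$ along a sequence $\beta_j\uparrow\beta_c$. Every field is regular at $\beta_j$. Hence, for $h_1<h_2$ in the window $|h-h_c|\le\rho$,
\[
m_{\beta_j}(h_2)-m_{\beta_j}(h_1)\le\int_{h_1}^{h_2}\Big(c'+\sum_{|x|\le R}G_{\beta_j,s}(x)\Big)ds .
\]
All but countably many fields are points of uniqueness at $\beta_c$. If $h_1$ and $h_2$ are such fields,bounded convergence gives the same inequality with $\beta_c$ in place of $\beta_j$.

The integrand is bounded, so $m^+_{\beta_c}$ has no jump inside the window. The Gibbs measure is therefore unique there, and each $G_{\beta_c,s}(x)$ is continuous in $s$. At $(\beta_c,h_c)$ we obtain
\[
D\le c'+\sum_{|x|\le R}G(x)<c_*+\chi .
\]
This contradicts \eqref{gap} and proves \eqref{claim}.

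Apply \eqref{claim} with $R=k$ and $\rho=1/k$. A diagonal choice gives fields $h(\beta)\to h_c$ satisfying \eqref{tail}. Assertion (a) follows, since the lower limit of $\sum wG$ is at least $c_*\inf_{|x|>R}w(x)$ for every $R$.

For (b), fix $R$. If $\chi\ge2|\Lambda_R|$, then $G\le1$ shows that at least half of $\chi$ comes from $|x|>R$, so $\xi_p^p\ge R^p/2$. Otherwise $\xi_p^p\ge(2|\Lambda_R|)^{-1}\sum_x|x|^pG(x)$, which tends to infinity by (a). Since $R$ is arbitrary, $\xi_p\to\infty$.
\end{proof}

\subsection{The coexistence lines and completion of the proof}

Fix a point outside $\gamma$. Choose an open rectangle $U$ around it and $A<\infty$ such that
\begin{equation}\label{moment}
\sum_x(1+|x|)^pG^\pm(x)\le A\qquad\text{on }U.
\end{equation}
The next estimate controls increments of the magnetization without assuming uniqueness.

\begin{proposition}\label{increment}
There are $\kappa,C>0$ with the following property. Let $(\beta,h),(\beta,h')\in U$ with $h\le h'$, and put $\delta=m^+(h')-m^-(h)$. If $\delta\le1$, then
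\begin{equation}\label{incr}
\delta\le\int_h^{h'}\chi(\beta,s)\,ds+C\delta^{1+\kappa}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\delta>0$. Write $\mu=\mu_h^-$ and $\mu'=\mu_{h'}^+$, with magnetizations $m,m'$ and truncated two point functions $G,G'$. For an integer $L\ge1$, let $W=\Lambda_{L+r}\setminus\Lambda_L$. For a configuration $\xi$ on $W$, set
\[
g_s(\xi)=\mu^\xi_{\Lambda_L,s}(\sigma_0).
\]
This is an increasing function of $\xi$. By the Markov property, it is the conditional mean of $\sigma_0$ given $\xi$ under any Gibbs measure at field $s$.

\emph{Boundary influence.} The event $E=\{g_h>m\}$ is increasing and depends only on $\xi$. Hence $\frac12M_W-\one_E$ is increasing, and the FKG inequality gives, as in \cite{N80},
\begin{equation}\label{boundary}
\mu|g_h-m|=2\Cov_\mu(\sigma_0,\one_E)\le\sum_{y\in W}G(y).
\end{equation}
Likewise, $\mu'|g_{h'}-m'|\le\sum_{y\in W}G'(y)$.

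\emph{Response inside the box.} We have $\partial_sg_s(\xi)=\Cov_{\mu^\xi_{\Lambda_L,s}}(\sigma_0,M_{\Lambda_L})\ge0$. The conditional means of $\sigma_0$ and $M_{\Lambda_L}$ both increase with $\xi$. The formula for total covariance and the FKG inequality thus give
\begin{equation}\label{inside}
\mu_s^+(\partial_sg_s)\le\Cov_{\mu_s^+}(\sigma_0,M_{\Lambda_L})\le\chi(\beta,s).
\end{equation}

\emph{A common part of the boundary laws.} Let $\lambda(\xi)$ be the infimum of the probabilities of $\xi$ under $\mu$ and under $\mu_s^+$, $h\le s\le h'$. These measures are stochastically ordered, from $\mu$ to $\mu'$. In a monotone coupling of finitely many of them, all configurations agree on $W$ as soon as the two extreme ones do. This fails with probability at most $|W|\delta/2$. There are finitely many $\xi$, so we may pass to the full infimum and obtain
\[
\sum_\xi\lambda(\xi)\ge1-|W|\delta/2 .
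\]

Now integrate the identity
\[
\delta=(m'-g_{h'}(\xi))+\int_h^{h'}\partial_sg_s(\xi)\,ds+(g_h(\xi)-m)
\]
against $\lambda$. Since $\lambda$ is bounded by each of the boundary laws, \eqref{boundary} and \eqref{inside} yield
\begin{equation}\label{combined}
\delta\le\int_h^{h'}\chi(\beta,s)\,ds+\sum_{y\in W}\big(G(y)+G'(y)\big)+CL^{d-1}\delta^2 .
\end{equation}

Because $p>d-2$, we can choose $a$ with $1/(p+1)<a<1/(d-1)$. Average over the integers $L\in[\delta^{-a},2\delta^{-a}]$. Each site belongs to at most $r$ of the corresponding shells. By \eqref{moment}, for one of these $L$ the sum over $W$ is at most $C\delta^{a(p+1)}$. Then \eqref{combined} gives \eqref{incr} with
\[
\kappa=\min\{a(p+1)-1,\ 1-a(d-1)\}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{diagram}]
Points of $\kS$ are singular. So are points of $\gamma$, by the uniform exponential decay in Proposition~\ref{stability}. For a point outside $\gamma$, take $U$ and $A$ as in \eqref{moment}.

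\emph{Proof of (c).} Let $(\beta,h)\in U\setminus\kS$. Then $\delta(\eps)=m^+(h+\eps)-m^-(h-\eps)$ tends to zero with $\eps$. Moreover $\chi(\beta,s)\to\chi(\beta,h)$ as $s\to h$. Indeed, each term converges by uniqueness, and \eqref{moment} controls the tails because $p>0$. Proposition~\ref{increment} gives
\[
\delta(\eps)\big(1-C\delta(\eps)^\kappa\big)\le\int_{h-\eps}^{h+\eps}\chi(\beta,s)\,ds .
\]
Hence $D\le\chi<\infty$, and the point is regular by Theorem~\ref{sharpness}. This proves (c) and identifies the singular set as $\kS\cup\gamma$.

\emph{Proof of (a).} Taking $h=h'$ in \eqref{incr} shows that there is $\delta_0>0$ such that
\[
m^+-m^-\ge\delta_0\qquad\text{on }\kS\cap U.
\]
Each isotherm in $U$ therefore has finitely many jumps. Between them it is regular by (c), and its slope is $\chi\le A$.

Let $(\beta_0,h_0)\in\kS\cap U$. Choose $\rho<\delta_0/(4A)$ so small that $\{\beta_0\}\times[h_0-\rho,h_0+\rho]$ lies in $U$ and contains no other point of $\kS$. The two ends of this segment are regular. By Proposition~\ref{stability}, for all $\beta$ in an open interval $V$ around $\beta_0$, the points $(\beta,h_0\pm\rho)$ are regular and
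\[
m_\beta(h_0+\rho)-m_\beta(h_0-\rho)>\delta_0/2>2A\rho .
\]
An isotherm of slope at most $A$ cannot increase this much without a jump. So for every $\beta\in V$ there is a coexistence field in $(h_0-\rho,h_0+\rho)$. Let $S(\beta)$ be the smallest one; in particular $S(\beta_0)=h_0$.

The set $\kS\cap U$ is closed in $U$, since it is the singular part of $U$. This makes $S$ lower semicontinuous. Repeating the preceding argument at $(\beta,S(\beta))$, with arbitrarily small windows, shows that $S$ is upper semicontinuous. Hence $S$ is continuous.

\emph{Proof of (b).} Lemma~\ref{extremes} gives $\beta_c\le\beta_*<\infty$. Coexistence fields stay bounded near $\beta_*$, so the closure of $\kS$ contains a point $(\beta_*,h_*)$. Any such point is singular. If it were outside $\gamma$, it would belong to $\kS$ by (c). Part (a) would then give coexistence at some $\beta<\beta_*$, which is impossible. Hence $(\beta_*,h_*)\in\gamma$.
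\end{proof}

\end{document}
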